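# Unsupervised Ensemble Learning under Ising Dependence with a Running-Time Exponent Free of Degree and Width

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of $p$ binary classifiers and the unobserved true label are modelled jointly by an Ising model. The classifiers adjacent to the label are the experts. We show that the experts, the couplings, and a classifier within $\epsilon$ of the Bayes risk can be learned, up to the naming of the classes, from $K^C\log p$ unlabeled instances in time $(pK)^C$. Here $K=e^{\lambda}D/(\alpha\kappa\epsilon)$ and $C$ is a large **absolute** constant. We assume that every observed node has $\ell_1$ width at most $\lambda$ and at most $D\le p$ observed neighbors, that each class has probability at least $\kappa$, and that there are at least five experts, each with weight at least $\alpha$ in absolute value. Experts may interact with arbitrary signs, the hidden node may have any degree, and neither incoherence nor correlation decay is needed. The main tool is a family of polynomial inequalities whose degree depends on no parameter of the model. We also show that statistical query algorithms need an exponent of at least four.

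## 1 Introduction

Unsupervised ensemble learning combines the votes of many classifiers without seeing a true label. The classical solutions assume that the votes are independent given the label (Dawid and Skene, 1979; Parisi et al., 2014), or that they fall into conditionally independent groups (Jaffe et al., 2016). Classifiers built from shared features or shared training data seldom behave this way.

Zhang and Cai (2018) proposed to treat the label as the one hidden node of an Ising model, to prune the ensemble down to the neighbors of that node, and then to estimate the Bayes classifier. Their aim was a sample size logarithmic in $p$. Their procedure forbids edges between experts and imposes an incoherence condition on an approximating Ising model. Later work treats related models by pseudo-likelihood (Bach et al., 2017), by robust PCA under cluster and irrepresentability conditions (Varma et al., 2019), or by EM (Balasubramanian et al., 2026). Sood and Shah (2026) obtain guarantees for the same two-class family when the label sequence lies in a known set of subexponential size, which excludes i.i.d. labels.

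When every node is observed, such conditions are unnecessary. Exhaustive search takes time $p^{O(D)}$ (Bresler et al., 2008), and Bresler (2015) removed the degree from the exponent. After Vuffray et al. (2016) and Klivans and Meka (2017), the cost is polynomial in $p$ and $e^\lambda$, with a sample size logarithmic in $p$. The exponential dependence on $\lambda$ is unavoidable (Santhanam and Wainwright, 2012).

Results with hidden nodes are more restricted. They use correlation decay (Anandkumar and Valluvan, 2013), ferromagnetic interactions (Bresler et al., 2019), or the absence of edges between observed nodes (Bresler and Buhai, 2020; Goel et al., 2020). In the last of these, the exponent of $p$ grows with the width of the hidden nodes and with the accuracy.

In this paper we obtain a guarantee of the fully observed kind for the ensemble problem. Given at least five experts, and lower bounds on their weights and on the class probabilities, the time is polynomial with an absolute exponent on every graph. In particular it remains polynomial for $\lambda=O(\log p)$. The exponent is very large, so this is a statement about complexity and not a practical method.

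The usual way to make such a problem convex is to approximate $\tanh$ by a polynomial, whose degree must grow with the width and the accuracy. We instead prove exact inequalities of bounded degree (Theorem 3.2). They imply that, on any event where a suitable block of experts is uncorrelated with low-degree monomials in the other votes, the fields acting on that block take only a few values.

The remaining steps adapt known ideas. The events come from multicalibration (Hébert-Johnson et al., 2018). Calibration and conditional moments have been used for index models by Gollakota et al. (2023) and Diakonikolas et al. (2025). We also use the lifting from mixed linear regression (Chen et al., 2014), unbiased label surrogates (Natarajan et al., 2013), interaction screening (Vuffray et al., 2016), and selection by pairwise tests (Devroye and Lugosi, 2001).

Section 2 formulates the problem. Section 3 gives the pruning step and Section 4 the predicting step. Section 5 records two limits. All proofs are in the Appendix.

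## 2 Problem formulation

Let $Y\in\{\pm1\}$ be the true label and $X\in\{\pm1\}^p$ the votes on a random instance, with

$$P(y,x)\propto\exp\Big\{y(\theta_0+w\cdot x)+h\cdot x+\sum_{s<t}J_{st}x_sx_t\Big\}.\tag{2.1}$$

The matrix $J$ is symmetric with zero diagonal and rows $J_s$. Zhang and Cai take $h=0$. The expert set is $\mathcal N_0=\{s:w_s\ne0\}$, its size is $d_0$, and the Bayes classifier is $f_B(x)=\operatorname{sgn}(\theta_0+w\cdot x)$. We observe $n$ i.i.d. copies of $X$. Renaming the classes negates $(\theta_0,w)$ and leaves the law of $X$ unchanged.

We assume the following, for known $\lambda\ge1$, $1\le D\le p$, $\alpha\in(0,1]$ and $\kappa\in(0,1/2]$.

- **(A1) Width.** For each observed node $s$, $|w_s|+|h_s|+\|J_s\|_1\le\lambda$, and $J_s$ has at most $D$ nonzero entries.
- **(A2) Experts.** $d_0\ge5$, and $|w_s|\ge\alpha$ for $s\in\mathcal N_0$.
- **(A3) Classes.** $\pi=P(Y=1)$ lies in $[\kappa,1-\kappa]$.

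There is no upper bound on $d_0$ or $\|w\|_1$, and $D=p$ is allowed. The two tasks are to find $\mathcal N_0$ and to predict almost as well as $f_B$.

We repeatedly use

$$\mathbb E[X_s\mid Y,X_{-s}]=\tanh(h_s+w_sY+J_s\cdot X).\tag{2.2}$$

The corresponding conditional variance is at least $e^{-2\lambda}$. Hence, if $\partial_tR$ is the coefficient of $x_t$ in a function $R(y,x)$,

$$\mathbb E(\partial_tR)^2\le e^{2\lambda}\,\mathbb ER^2.\tag{2.3}$$

This remains true after conditioning on other votes.

Throughout, $\epsilon,\delta\in(0,1/2)$ and

$$K=\frac{e^\lambda D}{\alpha\kappa\epsilon}.$$

The letters $C,c$ denote positive absolute constants that may change from line to line. Unmarked norms and distances are Euclidean. The $\ell_1$ norm of a polynomial is that of its coefficients, and $z^S=\prod_{t\in S}z_t$. Time counts arithmetic operations and evaluations of elementary functions.

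## 3 Pruning step

**Theorem 3.1.** *There are an absolute constant $C$ and an algorithm with the following property. Under (A1)–(A3), it uses $n=\lceil K^C\log(p/\delta)\rceil$ unlabeled instances and time $(pK)^C\log(1/\delta)$. With probability at least $1-\delta$, and after possibly renaming the classes, it returns $\mathcal N_0$ and the signs of the expert weights exactly, and every entry of $(J,h,w,\pi)$ to within $\epsilon$.*

The algorithm touches the data only through expectations. For $0<\eta\le1/K$, we say that a task with accuracy $\eta$ is done *efficiently* if it takes $(p/\eta)^C$ operations and $\eta^{-C}$ rounds of queries. Each round may request $(p/\eta)^C$ expectations, to accuracy $\eta^C$, of functions of $X$ that are bounded by $\eta^{-C}$ and computable in time $(p/\eta)^C$. The number of rounds does not depend on $p$, which gives the logarithmic sample size.

### 3.1 Certificates of bounded degree

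For a block $B$ of observed nodes and $u,b\in\mathbb R^B$, define

$$q_B(x)=\sum_{s<t\text{ in }B}J_{st}x_sx_t,\qquad Q_u(x)\propto e^{q_B(x)+u\cdot x}\quad(x\in\{\pm1\}^B),$$

$$\operatorname{Seg}(b)=\{\rho Q_{b+w_B}+(1-\rho)Q_{b-w_B}:0\le\rho\le1\}.$$

A *frame* is a triple $(T,x_T,A)$, where $T$ and $A$ are disjoint sets of observed nodes, $|A|\in\{5,11\}$, and $x_T\in\{\pm1\}^T$. Inside a frame, all probabilities are conditional on $X_T=x_T$. Write $V=X_A$, let $Z$ collect the votes outside $T\cup A$, and put

$$\ell_a(Z)=h_a+\sum_{t\notin A}J_{at}X_t\quad(a\in A),\qquad U=\ell(Z)+Yw_A.$$

Given $(Y,Z)$, the block $V$ has law $Q_U$.

Let $\Lambda=\{jw_A:j=-4,\dots,4\}$. A *certificate* for the frame is a family of odd polynomials $t_x$ on $\mathbb R^A$, indexed by $x\in\{\pm1\}^A$, such that for all $z,z'$, with $\Delta=\ell(z)-\ell(z')$,

$$\sum_x t_x(\Delta)\,P(V=x\mid z)\,P(V=-x\mid z')\ \ge\ \operatorname{dist}(\Delta,\Lambda)^2.\tag{3.1}$$

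**Theorem 3.2.** *There are absolute constants $r\ge9$, $N_*$ and $C$ such that every model satisfying (A1) and (A2) has a frame with $|T|\le N_*$ and $A\subseteq\mathcal N_0$ that admits a certificate of degree at most $r$, with coefficients bounded by $K^C$.*

We call such a frame *good*. To see its use, draw $z,z'$ independently from an event on which $V$ is uncorrelated with all monomials of degree at most $r$ in $Z$. Since each $t_x$ is odd, the left side of (3.1) has mean zero, so $\Delta\in\Lambda$ almost surely. The certificate is used only in the analysis.

### 3.2 Recovering the neighborhood of one expert

For a set $G$ of values of $Z$, let

$$e_G=\max_{x,\ |S|\le r}\big|\operatorname{Cov}(\mathbb 1\{V=x\},Z^S\mid Z\in G)\big|.$$

**Lemma 3.1.** *In any frame with $|T|\le N_*$, one can efficiently compute a partition into at most $\eta^{-C}$ cells $G$ such that $\sum_GP(G)e_G\le\eta$.*

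**Lemma 3.2.** *Suppose the frame is good and $(J_{A\times A},w_A)$ is given to within $\eta^C$. One can efficiently compute a map $\hat b$ with values in $[-5\lambda,5\lambda]^A$ such that*

$$\mathbb E\operatorname{dist}\big(U,\{\hat b(Z)\pm w_A\}\big)\le\eta.$$

The map $\hat b$ need not approximate $\ell$, because the classes may be named differently in different cells. It does allow us to estimate moments of $(U,Z)$, and these suffice.

**Lemma 3.3.** *In the setting of Lemma 3.2, fix $a\in A$. One can efficiently compute two vectors, at least one of which is within $\eta$ of $(J_{at})_{t\notin T\cup A}$ in every coordinate.*

### 3.3 Reconstruction of $\mathcal N_0$

For an expert $a$, put $m_\pm=\tanh(h_a\pm w_a+J_a\cdot X)$ and

$$\widetilde Y_a=\frac{2X_a-m_+-m_-}{m_+-m_-}.\tag{3.2}$$

By (2.2), $\mathbb E[\widetilde Y_a\mid Y,X_{-a}]=Y$. Also $|\widetilde Y_a|\le2e^{2\lambda}/\alpha$. Thus one fully known expert can stand in for the labels.

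**Lemma 3.4.** *Suppose an expert $a$ is given, together with $(h_a,w_a,J_a)$ to within $\eta^C$ in $\ell_1$. Then one can efficiently:*

1. *estimate $\mathbb E\psi(Y,X)$ to within $\eta$, for any efficiently computable $\psi$ with $|\psi|\le1$;*
2. *estimate every row $(h_s,w_s,J_s)$ to within $\eta$ in $\ell_1$, using a symmetric matrix with at most $D$ nonzero entries per row.*

We do not know a good frame, so we try all frames and must discard the wrong outputs. This needs an auxiliary identifiability statement. Local identifiability for a known graph is studied by Stanghellini and Vantaggi (2013).

**Lemma 3.5.** *Suppose two models of the form (2.1) give the same law of $X$, and one of them has at least five experts. Then they coincide up to renaming the classes.*

Call a triple $(J',h',w')$ a *candidate* if it satisfies (A1) with $2\lambda$ in place of $\lambda$ and has at least five weights with $|w'_s|\ge\alpha/2$.

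**Lemma 3.6.** *Suppose a list of $(p/\eta)^{O(1)}$ candidates contains one whose rows are all within $\eta^C$ of the truth in $\ell_1$. Then one can efficiently select a candidate that is entrywise within $\eta$ of $(J,h,w)$ or of $(J,h,-w)$.*

> **Algorithm 1: Pruning step**
>
> 1. For every frame with $|T|\le N_*$, fix some $a\in A$. Enumerate a fine grid of values for $J_{A\times A}$, $w_A$, $h_a$ and $(J_{at})_{t\in T}$.
> 2. For every frame and grid point, run Lemmas 3.1–3.3. Complete each of the two outputs to a row $(h_a,w_a,J_a)$ and set its small couplings to zero.
> 3. Extend each row to a full triple by Lemma 3.4. Keep the triples that are candidates.
> 4. Select one by Lemma 3.6, and return it with $\widehat{\mathcal N}_0=\{s:|\hat w_s|>\alpha/2\}$.

## 4 Predicting step

When $d_0$ is large, entrywise accuracy in $w$ does not control $\theta_0+w\cdot x$. In that case, however, a moderate number of experts already predicts the label well. Put $B_0=3e^{2\lambda}/\alpha$ and $M_0=\lceil4(D+1)B_0^2/\epsilon\rceil$.

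> **Algorithm 2: Predicting step**
>
> 1. Run Algorithm 1 with accuracy $K^{-C}$.
> 2. If $|\widehat{\mathcal N}_0|\ge M_0$, return the sign of the average of the estimated surrogates (3.2) over any $M_0$ experts.
> 3. Otherwise consider the rules $\operatorname{sgn}(\theta+\sum_{s\in\widehat{\mathcal N}_0}\hat w_sx_s)$, with $\theta$ on an $\epsilon/4$-grid and $|\theta|\le M_0\lambda+\log(1/\kappa)$. Return the one with the smallest risk as estimated by Lemma 3.4.

**Theorem 4.1.** *Under (A1)–(A3), Algorithm 2 satisfies sample and time bounds of the form in Theorem 3.1. With probability at least $1-\delta$, and after possibly renaming the classes, its output satisfies*

$$P(\hat f(X)\ne Y)\le P(f_B(X)\ne Y)+\epsilon.$$

If positive experts outnumber negative ones, as Zhang and Cai assume for their augmented majority vote, the recovered signs also determine the names of the classes.

## 5 Two limits

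A statistical query algorithm sees only expectations of $[-1,1]$-valued functions of $X$, each up to a tolerance $\tau$ (Kearns, 1998). Our algorithm is of this kind.

**Proposition 5.1.**

1. *With four experts, the law of $X$ need not determine the Bayes classifier up to sign.*
2. *For some absolute values of $\lambda,D,\alpha,\kappa$, every statistical query algorithm that finds $\mathcal N_0$ with probability at least $2/3$ under (A1)–(A3) makes $\Omega(\tau^2p^4)$ queries.*

With labels, nearly quadratic time suffices (Klivans and Meka, 2017). For statistical query algorithms, hiding the label therefore raises the exponent of $p$, but only to another absolute constant. We do not determine its optimal value.

## A Appendix

### A.1 Proof for Theorem 3.2

In a frame, let $L=\theta_0+\sum_{t\notin A}w_tx_t$ be evaluated at $z$, and let $L'$ be its value at $z'$. Then

$$P(V=x\mid z)=\frac{e^{q_A(x)+x\cdot\ell(z)}\cosh(w_A\cdot x+L)}{\mathcal Z(z)},\qquad \mathcal Z(z)\le e^{C\lambda}\cosh L.$$

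Moreover,

$$\cosh(u+L)\cosh(u-L')=\cosh L\cosh L'\sum_{\iota\in\{0,\pm1\}}\rho_\iota e^{2\iota u},$$

where $(\rho_0,\rho_1,\rho_{-1})$ is the probability vector proportional to $(2\cosh(L+L'),e^{L-L'},e^{L'-L})$.

Since $q_A$ is even, we can absorb a factor $K^Ce^{-2q_A(x)}$ into $t_x$. It therefore suffices to find

$$F(v,\Delta)=\sum_xt_x(\Delta)e^{x\cdot v},$$

with $t_x$ odd, of bounded degree and with coefficients at most $K^C$, such that for all $z,z'$

$$\sum_\iota\rho_\iota F(\Delta+2\iota w_A,\Delta)\ge K^{-C}\operatorname{dist}(\Delta,\Lambda)^2.\tag{A.1}$$

Note that $\prod_a\cosh v_a$ times any multilinear function of $(\tanh v_a)_a$ is a linear combination of the $e^{x\cdot v}$. We construct $F$ in four cases, and then show that one of them always applies.

#### Case 1: no expert lies outside $T\cup A$

Here $L$, and hence $\rho$, is constant. Take $t_x=(x\cdot\Delta)/\sum_\iota\rho_\iota e^{2\iota w_A\cdot x}$. The left side of (A.1) is $\sum_x(x\cdot\Delta)\sinh(x\cdot\Delta)\ge\|\Delta\|^2$.

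#### Case 2: the pinned votes dominate

Suppose that $|A|=5$, that $|w_a|\ge1$ on $A$, and that $L$ has constant sign with $|L|\ge\|w_A\|_1+C_1$ for all $z$. Here $C_1$ is a large absolute constant. Then $\rho_{\pm1}/\rho_0\le e^{-2\|w_A\|_1-2C_1}$.

For each $a\in A$ choose two other distinct indices $a',a''\in A$, and set

$$F=\prod_b\cosh v_b\ \sum_a\Delta_a\tanh v_a\Big[1-\frac{\tanh v_{a'}\tanh v_{a''}}{\tanh2w_{a'}\tanh2w_{a''}}+2\|\Delta\|^2\Big].$$

Let $W=\|\Delta\|^2(1+\|\Delta\|)\prod_b\cosh\Delta_b$. At $v=\Delta$ the bracket is at least $1+\|\Delta\|^2$. Since $u\tanh u\ge u^2/(1+|u|)$, this gives $F\ge W/2$.

At $v=\Delta\pm2w_A$ the bracket is $O(\|\Delta\|+\|\Delta\|^2)$, so $|F|\le Ce^{2\|w_A\|_1}W$. For large $C_1$ the term $\iota=0$ dominates, and (A.1) follows.

#### Normalization for Cases 3 and 4

In the remaining cases $T=\emptyset$, and we bound each of the three values of $F$ in (A.1) from below. Put

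$$\sigma_a=\frac{\Delta_a}{2w_a},\qquad y_a=\frac{v_a}{2w_a},\qquad \mathcal M=\{m\mathbf 1:m=0,\pm\tfrac12,\pm1\}.$$

The three arguments become $y=\sigma+\iota\mathbf 1$. Both $\operatorname{dist}(\sigma,\mathcal M)$ and $\operatorname{dist}(y,\mathcal M)$ are at least $\operatorname{dist}(\Delta,\Lambda)/(2\lambda)$.

#### Case 3: five experts have $|w_a|\le\beta_0$

The absolute constant $\beta_0$ is fixed at the end of the proof, and the constants here may depend on it. Let $A$ consist of the five experts. Define

$$\phi_a(u)=\frac{\tanh(2w_au)}{2w_a},\qquad \phi(y)=(\phi_a(y_a))_a,\qquad \Omega(\sigma)=\prod_{e\in\mathcal M}\|\sigma-e\|^2.$$

With $\phi_a(u)=u$ at $w_a=0$, this function is smooth in $(w_a,u)$ and has positive derivative in $u$. The polynomial $\Omega$ is even, and $\Omega\ge c\operatorname{dist}(\sigma,\mathcal M)^2$.

We construct a polynomial $\Psi(\tau,\sigma)$, multilinear in $\tau$ and odd in $\sigma$, with bounded degree and coefficients, such that

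$$\Psi(\phi(\sigma+\iota\mathbf 1),\sigma)\ge\Omega(\sigma)\qquad(\sigma\in\mathbb R^5,\ \iota\in\{0,\pm1\}).\tag{A.2}$$

Then $F=\Psi(\phi(y),\sigma)\prod_a\cosh v_a$ satisfies (A.1).

We first seek $H(\tau;w_A,\sigma)$, multilinear in $\tau$ and smooth in the other arguments, satisfying the six inequalities

$$\pm H(\phi(\pm\sigma+\iota\mathbf 1);w_A,\sigma)\ge2\Omega(\sigma)\tag{A.3}$$

on $[-\beta_0,\beta_0]^5\times[-4,4]^5$, where the two signs agree. These conditions are preserved by convex combinations. By a partition of unity, it suffices to solve them near each point.

*Near a point with $\sigma\notin\mathcal M$.* The six vectors $\pm\sigma+\iota\mathbf 1$ are distinct. Fix one of them. It differs in every coordinate from the two that have the same sign. The sets of coordinates in which it differs from the other three are nonempty, and any two of these sets cover $A$.

By Hall's theorem, we can assign to the five other vectors distinct coordinates in which they differ from the fixed one. The product of the corresponding five affine factors in $\tau$ vanishes at their images under $\phi$, and not at the image of the fixed vector. So multilinear functions interpolate arbitrary values at the six images. Large values of the correct signs give (A.3) nearby.

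*Near $\sigma=d\mathbf 1\in\mathcal M$.* Write $\sigma=d\mathbf 1+\xi$. The six numbers $\pm d+\iota$ form a multiset in which each value is simple or double, and a double value arises once from each sign.

For a simple value $u$, assign the five coordinates to the other five entries $u_b$ of the multiset. Let $H_u$ be $\prod_b(\tau_b-\phi_b(u_b))$, normalized so that $H_u(\phi(u\mathbf 1))=1$.

For a double value $u$ and $a\in A$, assign the four coordinates $b\ne a$ to the other four entries $u_b$. Let $H_{u,a}$ be

$$(\tau_a-\phi_a(u))\prod_{b\ne a}(\tau_b-\phi_b(u_b)),$$

normalized so that the gradient of $H_{u,a}\circ\phi$ at $u\mathbf 1$ is the $a$-th unit vector.

Composed with $\phi$, each of these functions vanishes at $u'\mathbf 1$ for every other value $u'$. Its gradient also vanishes there when $u'$ is double. Take

$$H=M\sum_{u\text{ double}}\sum_a\xi_aH_{u,a}+\sum_{u\text{ simple}}\pm H_u,$$

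where each simple value carries the sign from which it arose. The left side of (A.3) is $M\|\xi\|^2+O(\|\xi\|^2+M\|\xi\|^3)$ at a double value, and $1+O(M\|\xi\|)$ at a simple value. Choose $M$ large and then the neighborhood small. Since $\Omega=O(\|\xi\|^2)$ there, a multiple of $H$ satisfies (A.3).

*Passing to polynomials.* Approximate the coefficients of the glued function $H$ by polynomials in $(w_A,\sigma)$, to within $\varepsilon'$ in $C^2$ on the box. For each $w_A$, restore their values and $\sigma$-gradients on $\mathcal M$ by adding Hermite interpolants of fixed degree and size $O(\varepsilon')$.

By Taylor's theorem the remaining error is $O(\varepsilon')\Omega(\sigma)$. For a small constant $\varepsilon'$ we obtain a polynomial $\tilde H$ in $(\tau,\sigma)$ satisfying (A.3) with $\Omega$ in place of $2\Omega$. Its degree and coefficients are bounded uniformly in $w_A$. The odd polynomial $\Psi_0(\tau,\sigma)=\tilde H(\tau,\sigma)-\tilde H(\tau,-\sigma)$ then satisfies (A.2) with $2\Omega$ on $[-4,4]^5$.

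*Outside the box.* For a large odd constant $k$, put

$$\Psi=\Psi_0+\Omega(\sigma)\sum_a\tau_a(\sigma_a/2)^k.$$

At $\tau=\phi(\sigma+\iota\mathbf 1)$, the $a$-th summand is nonnegative if $|\sigma_a|\ge1$, and at least $-2^{1-k}$ otherwise. So (A.2) holds on the box.

If $R=\|\sigma\|_\infty>4$, the sum is at least $c(R/2)^k-1\ge cR^{k/2}-1$. There $\Omega\ge1$ and $|\Psi_0|\le CR^C$, with $C$ independent of $k$. Thus (A.2) holds everywhere for large $k$.

#### Case 4: eleven experts have large, nearly equal weights

Let $A$ consist of these experts. After flipping coordinates, assume $w_a>0$ on $A$. Put $\omega_a=4w_a$ and $\omega=\min_a\omega_a$. We find absolute constants $\epsilon_0,\omega_0$ such that (A.1) can be met whenever $\omega\ge\omega_0$ and $\max_a\omega_a\le(1+\epsilon_0)\omega$. Constants are chosen in the order $M,\delta_0,\gamma,\epsilon_0,\omega_0$.

Identify $x$ with $S=\{a:x_a=1\}$. Up to a positive factor common to all $S$, $e^{x\cdot v}$ equals $\exp(\sum_{a\in S}\omega_ay_a)$. Define thresholds and scores by

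$$\vartheta_k=\frac{k-6}4\quad(1\le k\le11),\qquad \varphi_S(y)=\sum_{a\in S}y_a-\sum_{k\le|S|}\vartheta_k.$$

The points of $\mathcal M$ are $m\mathbf 1$ with $m=\vartheta_k$ and $k$ even. Let $\mathcal S_m$ be the family of sets of size $k-1$ or $k$. These five families partition the nonempty proper subsets of $A$. At $m\mathbf 1$ the score attains its maximum $\varphi_m^*$ exactly on $\mathcal S_m$, and every other score is smaller by at least $1/4$.

For $S\in\mathcal S_m$ put

$$E_S(y)=\binom{11}{|S|}^{-1}\exp\Big\{\omega\varphi_S(m\mathbf 1)+\sum_{a\in S}\omega_a(y_a-m)\Big\},$$

and use the same formula with $m=0$ for $S=\emptyset$ and $S=A$. Then

$$\omega^{-1}\log E_S(y)=\varphi_S(y)+O\big(\epsilon_0(1+\|y\|)+\omega^{-1}\big).\tag{A.4}$$

On the range needed in (A.1), all exponential factors lie between $e^{-C\lambda}$ and $e^{C\lambda}$. So it suffices to find odd polynomials $\tilde t_S$ of degree at most nine, with bounded coefficients, such that

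$$\sum_S\tilde t_S(y-\iota\mathbf 1)E_S(y)\ge c\operatorname{dist}(y,\mathcal M)^2\min_SE_S(y).\tag{A.5}$$

*Step 1: the polynomial attached to the largest score is nonnegative.* Let $\Pi(u)=\prod_{j=-4}^4(u-j/2)$. On $[-9/4,9/4]$, the ratio $\Pi(u)/\sin2\pi u$ extends to a positive continuous function.

For $1\le k\le10$, let $\mathsf s_k$ be the sign of $\sin2\pi u$ on $(\vartheta_k,\vartheta_{k+1})$, and put $\mathsf s_0=\mathsf s_{11}=0$. For nonempty proper $S$ let $R_S=\sum_{a\in S,\,b\notin S}(\sigma_a-\sigma_b)$, and let $R_A=-R_\emptyset=\sum_a\sigma_a$. With $\bar\sigma$ the mean of the coordinates, define the odd polynomials

$$t_S(\sigma)=M(1+\|\sigma\|^2)^4R_S(\sigma)+\mathsf s_{|S|}\Pi(\bar\sigma).$$

We claim that, for large $M$, every $S$ maximizing the score at $y$ satisfies

$$t_S(y-\iota\mathbf 1)\ge c(1+\|y\|)^8\operatorname{dist}(y,\mathcal M).\tag{A.6}$$

If $S=A$, deleting an element shows that every $y_a\ge5/4$. Then $R_A\ge\|y\|_1/5$, and (A.6) holds. The case $S=\emptyset$ is symmetric.

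Otherwise let $k=|S|$ and $o=\max_ay_a-\min_ay_a$. Exchanging elements shows that $y_a\ge y_b$ for $a\in S$ and $b\notin S$, so $R_S\ge o$. Deleting or adding an element shows that $\max_ay_a\ge\vartheta_k$ and $\min_ay_a\le\vartheta_{k+1}$. Hence some $u\in[\vartheta_k,\vartheta_{k+1}]$ has $\|y-u\mathbf 1\|_\infty\le o$. Now

$$\mathsf s_k\Pi(u-\iota)\ge c\operatorname{dist}(u\mathbf 1,\mathcal M),\qquad |\Pi(\bar\sigma)-\Pi(u-\iota)|\le C(1+\|y\|)^8o.$$

For large $M$ this gives $t_S\ge(1+\|y\|)^8o+c\operatorname{dist}(u\mathbf 1,\mathcal M)$. If $o\le1$, then $y$ is bounded. If $o>1$, then $\operatorname{dist}(y,\mathcal M)\le Co$. In both cases (A.6) follows.

*Step 2: the tied terms near $\mathcal M$.* Let $y=m\mathbf 1+\xi$ with $m=\vartheta_k$. Put $d=m-\iota$, a simple root of $\Pi$, and $\xi^\perp=\xi-\bar\xi\mathbf 1$.

Give $S\in\mathcal S_m$ probability $\frac12\binom{11}{|S|}^{-1}$, and let $n_S$ be its indicator vector $\mathbf 1_S$ minus the mean indicator. Then $R_S(\xi)=11\,n_S\cdot\xi^\perp$, and $n_S\cdot\mathbf 1=\pm\frac12$ has the sign of $\mathsf s_{|S|}\Pi'(d)$. Consequently, for $\|\xi\|\le1$,

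$$t_S(d\mathbf 1+\xi)=n_S\cdot(a_1\xi+a_2\xi^\perp)+O(\|\xi\|^2).$$

Here $a_1=2|\Pi'(d)|>0$, and $a_2=11M(1+11d^2)^4-a_1$ is nonnegative for large $M$.

Let $\Phi(\zeta)=\log\mathbb E\,e^{n_S\cdot\zeta}$. The $n_S$ have mean zero and span $\mathbb R^{11}$, since their differences include all unit vectors. Therefore

$$\nabla\Phi(\zeta)\cdot\zeta\ge\Phi(\zeta)\ge c\min(\|\zeta\|,\|\zeta\|^2),\qquad \|\nabla\Phi(\zeta)\|\le C\min(1,\|\zeta\|).$$

Convexity and permutation symmetry also give $\nabla\Phi(\zeta)\cdot\zeta^\perp\ge\Phi(\zeta)-\Phi(\bar\zeta\mathbf 1)\ge0$.

Take $\zeta_a=\omega_a\xi_a$, so that $\|\xi-\zeta/\omega\|\le\epsilon_0\|\xi\|$. The average of $n_S$ over $\mathcal S_m$ with weights $E_S(y)$ is $\nabla\Phi(\zeta)$. Hence

$$\frac{\sum_{S\in\mathcal S_m}t_SE_S}{\sum_{S\in\mathcal S_m}E_S}\ge(c-C\epsilon_0)\|\xi\|\min(1,\omega\|\xi\|)-C\|\xi\|^2\ge\|\xi\|^2\tag{A.7}$$

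for $\|\xi\|\le\delta_0$, provided $\delta_0$ and $\epsilon_0$ are small and $\omega$ is large.

*Step 3: cancelling the other terms near $\mathcal M$.* Form the $60\times2^{11}$ matrix $\mathcal J$ whose column $S$ lists, for the five values of $m$, the vectors

$$e^{-\omega\varphi_m^*}\big(E_S,\ (\omega_a^{-1}\partial E_S/\partial y_a)_a\big)(m\mathbf 1)\in\mathbb R^{12}.$$

This vector is $\binom{11}{|S|}^{-1}(1,\mathbf 1_S)$ if $S\in\mathcal S_m$. Otherwise it is $O(e^{-\omega/5})$, by (A.4). Let $\mathcal J_0$ be the fixed matrix obtained by replacing the latter vectors by zero. It has full row rank, so $\mathcal J$ has a bounded right inverse $\mathcal J^+$ for large $\omega$. Put

$$\tilde t=t+\mathcal J^+(\mathcal J_0-\mathcal J)t.$$

These polynomials are odd and have degree at most nine. They satisfy $\mathcal J\tilde t=\mathcal J_0t$ and $|\tilde t_S-t_S|\le Ce^{-\omega/5}(1+\|\sigma\|)^9$.

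For fixed bounded $\sigma$, consider

$$\xi\longmapsto\sum_S\tilde t_S(\sigma)E_S(m\mathbf 1+\xi)-\sum_{S\in\mathcal S_m}t_S(\sigma)E_S(m\mathbf 1+\xi).$$

Its value and gradient vanish at $\xi=0$. On $\|\xi\|\le\delta_0$ its second derivatives are at most $C\omega^2e^{\omega(\varphi_m^*-1/5+C\delta_0)}$, while $\sum_{S\in\mathcal S_m}E_S\ge e^{\omega(\varphi_m^*-C\delta_0)}$. For small $\delta_0$ and large $\omega$, the function is therefore at most $\frac12\|\xi\|^2\sum_{S\in\mathcal S_m}E_S$ in absolute value. With (A.7), this proves (A.5) within distance $\delta_0$ of $\mathcal M$.

*Step 4: away from $\mathcal M$.* Suppose $\operatorname{dist}(y,\mathcal M)\ge\delta_0$, so that this distance is at least $c\delta_0(1+\|y\|)$.

If the score of $S$ is within $\gamma(1+\|y\|)$ of the maximum, then $S$ is an exact maximizer at $y+\gamma(1+\|y\|)x$, where $x$ is the sign vector of $S$. This shift changes $t_S$ by $O(\gamma(1+\|y\|)^9)$. So for small $\gamma$, (A.6) gives $t_S(y-\iota\mathbf 1)\ge\gamma(1+\|y\|)^9$.

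By (A.4), for small $\epsilon_0$ and large $\omega$, every other $S$ has $E_S\le e^{-\gamma\omega/2}\max_{S'}E_{S'}$. All $|t_S|$ are $O((1+\|y\|)^9)$. Using also the bound on $\tilde t-t$, we get for large $\omega$

$$\sum_S\tilde t_SE_S\ge\frac\gamma2(1+\|y\|)^9\max_SE_S.$$

This completes the proof of (A.5).

#### One of the cases applies

Fix $\beta_0=\max(1,2C_1,\omega_0)$, and call an expert *heavy* if $|w_s|>\beta_0$. If five experts are not heavy, use Case 3. If eleven heavy experts have absolute weights within a factor $1+\epsilon_0$ of each other, use Case 4.

Otherwise at most four experts are not heavy, and the heavy absolute weights $u_1\ge u_2\ge\cdots$ satisfy $u_{i+10}\le u_i/(1+\epsilon_0)$. Thus $\sum_{i>N_0}u_i\le u_1/4$ for an absolute constant $N_0$.

If $d_0\le N_0+8$, let $A$ be five experts and $T$ the others, and use Case 1.

If $d_0>N_0+8$, let $T$ be the $N_0$ heaviest experts and $A$ the next five, which are heavy. Choose $x_T$ so that $|\theta_0+w_T\cdot x_T|\ge u_1$. The experts that are not heavy have total absolute weight at most $4\beta_0\le\|w_A\|_1\le u_1/4$. So the experts outside $T$ have total absolute weight at most $u_1/2$. Hence $L$ has constant sign and $|L|-\|w_A\|_1\ge u_1/2\ge C_1$, and Case 2 applies. ∎

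### A.2 Three standard tools

**Convex minimization.** Consider a convex function on an $\ell_1$ ball of radius $R$, with Hessian entries bounded by $H$. If gradients are known to within $\tau$ in each coordinate, then $k$ Frank–Wolfe steps give optimization error $O(HR^2/k+R\tau)$ (Jaggi, 2013). Indeed, a step of size $\gamma$ replaces an error $e$ by at most $(1-\gamma)e+2\gamma R\tau+2\gamma^2HR^2$. The number of steps does not depend on the dimension.

**Thresholding.** Given an entrywise $\eta$-approximation to a $D$-sparse vector, set to zero its entries of size at most $\eta$. The result is supported within the true support and has $\ell_1$ error at most $2D\eta$.

**Stability.** Let $(\mathcal D_N)_{N\ge2}$ be an increasing semialgebraic family of compact sets. Let $f,g\ge0$ be continuous semialgebraic functions such that $f=0$ implies $g=0$. Then there is $C$ such that, on $\mathcal D_N$,

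$$f\le N^{-C}\quad\Longrightarrow\quad g<1/N.\tag{A.8}$$

To see this, let $m(N)$ be the minimum of $1$ and of $f$ on $\mathcal D_N\cap\{g\ge1/N\}$. It is positive, nonincreasing and semialgebraic. A semialgebraic function of one variable is polynomially bounded at infinity (Bochnak et al., 1998, Section 2.6). Apply this to $1/m$.

We use (A.8) on blocks of at most twelve nodes. The coordinates are the mixing probabilities and the exponentials of all couplings, fields and weights. In $\mathcal D_N$ the exponentials lie in $[1/N,N]$, designated weights satisfy $|e^{w_a}-1|\ge1/N$, and designated mixing probabilities lie in $[1/N,1-1/N]$. The laws $Q_u$ are rational in these coordinates. All our fields are $O(\lambda)$, so returning to additive coordinates costs a factor $e^{C\lambda}$. We take $N$ to be a fixed power of $1/\eta$. Only finitely many families occur, so the exponent in (A.8) is absolute.

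### A.3 Proof for Lemma 3.1

This is the multicalibration argument of Hébert-Johnson et al. (2018). The event $X_T=x_T$ has probability at least $e^{-C\lambda}$, so conditional expectations can be estimated efficiently.

Put $N=\lceil8/\eta\rceil$, $M=N^{2^{|A|}}$ and $\tau=1/(MN)$. Maintain a predictor $g(z)\in[0,1]^{2^{|A|}}$, initially zero. Its cells are the preimages of the $M$ grid cubes of side $1/N$. In each round, estimate to within $\tau$ all the numbers

$$\mathbb E\big[\mathbb 1_G(Z)\,(\mathbb 1\{V=x\}-g_x(Z))\,Z^S\big],\qquad|S|\le r.$$

If an estimate exceeds $2\tau$ in absolute value, add $\pm\tau\mathbb 1_G(z)z^S$ to $g_x$, with the sign of that estimate, and clip to $[0,1]$. This lowers $\mathbb E\sum_x(\mathbb 1\{V=x\}-g_x)^2$ by at least $\tau^2$. That loss starts at one, so there are at most $\tau^{-2}$ updates. The predictor is evaluated by replaying them.

At termination all the displayed numbers are at most $3\tau$ in absolute value. On each cell, $g_x$ is within $1/N$ of a constant. Using the bounds for $S$ and for $\emptyset$ gives $P(G)e_G\le2(3\tau+P(G)/N)$. The sum over cells is at most $8/N\le\eta$. ∎

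### A.4 Proof for Lemma 3.2

Write $w$ for $w_A$. Apply Lemma 3.1 with accuracy $\xi$, a sufficiently high power of $\eta$, and let $M$ be the number of cells. Let $\mu_G$ be the law of $V$ in cell $G$. We can estimate it to within $\xi$ whenever $P(G)\ge\xi/M$.

In each cell, choose $\hat b$ from a $\xi$-grid of $[-5\lambda,5\lambda]^A$ to minimize the estimated distance from $\mu_G$ to $\operatorname{Seg}(\hat b)$. The errors in the given parameters may be assumed to be at most $\xi$.

The cells with $P(G)<\xi/M$ or $e_G>\sqrt\xi$ have total probability at most $2\sqrt\xi$, and contribute $O(\lambda\sqrt\xi)$ to the expectation in the lemma. Fix any other cell and condition on it. Below, *close* means within $K^C\xi^{1/4}$.

*The fields are nearly discrete.* Take independent copies $(V,Z)$ and $(V',Z')$, and let $\Delta=\ell(Z)-\ell(Z')$. Each $t_x(\Delta)$ is a combination of products $Z^SZ'^{S'}$ with $|S|,|S'|\le r$, and has $\ell_1$ norm at most $K^C$. Therefore

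$$\mathbb E\big[\mathbb 1\{V=x,V'=-x\}\,t_x(\Delta)\big]=\mu_G(x)\mu_G(-x)\,\mathbb Et_x(\Delta)+O(K^Ce_G).$$

Since $\Delta$ is symmetric and $t_x$ is odd, $\mathbb Et_x(\Delta)=0$. By (3.1), $\mathbb E\operatorname{dist}(\Delta,\Lambda)^2\le K^C\sqrt\xi$. Fixing a suitable value of $Z'$, we get $b\in[-\lambda,\lambda]^A$ and an index $I(Z)\in\{-4,\dots,4\}$ such that $\mathbb E\|\ell(Z)-b-Iw\|$ is close to zero.

The map $u\mapsto Q_u$ is $C$-Lipschitz. Hence $\mu_G$ is close to

$$\mu=\sum_{j=-5}^5\nu_jQ_{b+jw},\qquad \nu_j=P(I+Y=j).$$

*One segment fits.* Choose $i$ with $P(I=i)\ge1/9$, and put $b^*=b+iw$. Fix $a\in A$. Lagrange interpolation in $(\ell_a(Z)-b_a)/w_a$ gives a polynomial in $Z$, of degree at most eight and $\ell_1$ norm at most $K^C$, that is close to $\mathbb 1\{I=i\}$ in $L^1$.

By the bound on $e_G$, the law of $V$ given $I=i$ is close to $\mu_G$. That conditional law is also close to $\operatorname{Seg}(b^*)$. By the choice of $\hat b$, it follows that $\mu$ is close to both $\operatorname{Seg}(b^*)$ and $\operatorname{Seg}(\hat b)$.

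*The exact case.* By (A.8), it remains to prove the following: if $\mu$ lies on both segments, then every point $b+jw$ with $\nu_j>0$ belongs to $\{\hat b\pm w\}$.

For multilinear $H$, the sum $\sum_xQ_u(x)e^{-q_A(x)}H(x)$ is a positive multiple of $H(\tanh u)$. So for any $A'\subseteq A$ and numbers $c_a$, there is a linear functional whose value at $Q_u$ has the sign of $\prod_{a\in A'}(u_a-c_a)$.

Use four coordinates, with $c_a=b_a^*+w_a$ in two of them and $c_a=b_a^*-w_a$ in the other two. This functional vanishes on $\operatorname{Seg}(b^*)$. It has one strict sign at all points of the line $b^*+\mathbb Rw$ other than $b^*\pm w$. Thus $\nu$ charges only $b^*\pm w$.

Suppose one of these two points, $u$, has positive mass and lies outside $\{\hat b\pm w\}$. The sets of coordinates in which $u$ differs from $\hat b+w$ and from $\hat b-w$ are nonempty and cover $A$. Also, $u$ differs from the other point of $\{b^*\pm w\}$ in every coordinate. Three distinct coordinates therefore give a functional that vanishes at those three points but not at $u$. It vanishes on $\operatorname{Seg}(\hat b)$ but not at $\mu$, a contradiction. ∎

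### A.5 Proof for Lemma 3.3

*Moments of $(U_a,Z)$.* For $b\in[-5\lambda,5\lambda]^A$, the means of $w_A\cdot V$ under $Q_{b+w_A}$ and $Q_{b-w_A}$ differ by

$$\int_{-1}^1\operatorname{Var}_{Q_{b+uw_A}}(w_A\cdot V)\,du\ge\alpha^2e^{-C\lambda}.$$

Let $\psi(u,z)$ and its derivative in $u$ be bounded by $H$ for $|u|\le6\lambda$. Choose $\tilde\psi(V,z)$, affine in $w_A\cdot V$, whose means under $Q_{\hat b(z)\pm w_A}$ are $\psi(\hat b_a(z)\pm w_a,z)$. Then $|\tilde\psi|\le K^CH$.

Given $(Y,Z)$, the mean of $\tilde\psi(V,Z)-\psi(U_a,Z)$ is a $K^CH$-Lipschitz function of $U$ that vanishes at $\hat b(Z)\pm w_A$. The construction is also $K^CH$-Lipschitz in the given parameters. Applying Lemma 3.2 at a higher accuracy, we can thus estimate $\mathbb E\psi(U_a,Z)$ to within any fixed power of $\eta$, whenever $H\le\eta^{-C}$. This supplies the gradients of the next two convex problems.

*Two regressions.* Solve both of the following to within $\zeta=e^{-4\lambda}\eta^4$:

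$$\min\ \mathbb E\big(U_a^2-2U_af(Z)-g(Z)\big)^2\quad\text{over affine }f\text{ and quadratic }g\text{ with }\|f\|_1+\|g\|_1\le2\lambda^2,$$

$$\min\ \mathbb E\big(U_a-f'(Z)\big)^2\quad\text{over affine }f'\text{ with }\|f'\|_1\le5\lambda^3/\eta.$$

Output the linear coefficients of $f$ and of $f'$.

The first minimum is zero, attained at $f=\ell_a$ and $g=w_a^2-\ell_a^2$. So the computed residual $R$ has $\mathbb ER^2\le\zeta$. It can be written as

$$R=g_1(Z)+2w_aY(\ell_a-f)(Z),\qquad g_1=\ell_a^2+w_a^2-2\ell_af-g,$$

where $g_1$ is quadratic and $\|g_1\|_1\le7\lambda^3$.

Suppose the first output fails, so that $d=J_{at}-f_t$ has $|d|>\eta$ for some $t$. Then

$$U_a-\Big(\ell_a-\frac{\partial_tg_1}{2d}\Big)=\frac{\partial_tR}{2d}.$$

The function in parentheses is feasible for the second problem. By (2.3), the computed $f'$ has loss at most $e^{2\lambda}\zeta/(4\eta^2)+\zeta\le e^{2\lambda}\zeta/\eta^2$. Applying (2.3) to $U_a-f'$ gives $(J_{as}-f'_s)^2\le e^{4\lambda}\zeta/\eta^2=\eta^2$ for every $s\notin T\cup A$. ∎

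### A.6 Proof for Lemma 3.4

Let $\bar\psi(y,x_{-a})$ be the conditional mean of $\psi$ given $Y=y$ and $X_{-a}=x_{-a}$. By (2.2) it can be computed from row $a$, and

$$\mathbb E\psi(Y,X)=\mathbb E\sum_{y=\pm1}\frac{1+y\widetilde Y_a}2\,\bar\psi(y,X_{-a}).$$

The integrand is bounded by $K^C$ and is $K^C$-Lipschitz in that row with respect to $\ell_1$. This proves part 1.

For part 2 we use $\ell_1$-constrained logistic regression, as in Wu et al. (2019). For each $s$, let $W=(1,Y,X_{-s})$ and minimize

$$\mathbb E[\log\cosh(\beta\cdot W)-X_s\,\beta\cdot W]\quad\text{over }\|\beta\|_1\le\lambda,$$

with gradients from part 1. The minimizer is $\beta^*=(h_s,w_s,J_s)$. By (2.3), for each $t$ the excess loss is at least

$$\tfrac12e^{-2\lambda}\,\mathbb E((\beta-\beta^*)\cdot W)^2\ge\tfrac12e^{-4\lambda}(\beta_t-J_{st})^2.$$

Symmetrizing and thresholding now give every $J_s$ in $\ell_1$, to within any fixed power of $\eta$.

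Finally, for $y,u\in\{\pm1\}$ put $m_{y,u}=\mathbb E[\mathbb 1\{Y=y,X_s=u\}e^{-X_sJ_s\cdot X}]$. By (2.2), $m_{y,u}\ge\kappa e^{-2\lambda}/2$ and

$$\tfrac12\log(m_{y,1}/m_{y,-1})=h_s+yw_s.$$

Estimating these four expectations gives $h_s$ and $w_s$. ∎

### A.7 Proof for Lemma 3.5

Equality of the laws means that $\log\cosh(\theta_0+w\cdot x)-\log\cosh(\theta_0'+w'\cdot x)$ has degree at most two on the cube. Substituting $x_0x$ for $x$ turns the intercept into one more weight. It suffices to prove the following statement, after which $J=J'$ and $h=h'$ are immediate.

*If $a\in\mathbb R^m$ has at least five nonzero entries and $\log\cosh(a\cdot x)-\log\cosh(a'\cdot x)$ has degree at most two, then $a'=\pm a$.*

For $b\in\mathbb R^4$, let $-\Gamma(b)$ be the coefficient of $x_1x_2x_3x_4$ in $\log\cosh(b\cdot x)$. The addition formulas give

$$8\prod_{x_1=1,\ x_2x_3x_4=\pm1}\cosh(b\cdot x)=\sum_i\cosh4b_i+4\prod_i\cosh2b_i\mp4\prod_i\sinh2b_i.$$

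Hence $\Gamma(b)$ has the sign of $\prod_ib_i$, and when this product is nonzero,

$$\coth4\Gamma(b)=\prod_i\coth2b_i+\frac{\sum_i\cosh4b_i}{4\prod_i\sinh2b_i}.\tag{A.9}$$

*Five variables.* Flip variables so that $a>0$. Let $-c_i(a)$ be the coefficient of $\prod_{j\ne i}x_j$ in $\log\cosh(a\cdot x)$, so that $c(a)=c(a')$. Setting $x_i=x_j$ shows that

$$c_i(a)+c_j(a)=\Gamma\big(a_i+a_j,\ (a_k)_{k\ne i,j}\big)>0.\tag{A.10}$$

It follows that $a'$ has no zero entry and that $(1/a_i'+1/a_j')\prod_ka_k'>0$ for all $i\ne j$. Negate $a'$ if necessary to make the product positive. Then at most one entry is negative, and therefore none is.

We show that $c$ is a proper local diffeomorphism from the positive orthant to the convex cone $\{c:c_i+c_j>0\text{ for }i\ne j\}$. It is then a covering of a simply connected set by a connected one, hence injective, and $a'=a$.

Suppose $\dot a$ is in the kernel of the derivative. The even function $g=(\dot a\cdot x)\tanh(a\cdot x)$ then has degree at most two, and

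$$\dot a\cdot x+g=e^{2a\cdot x}(\dot a\cdot x-g).$$

The functions $\prod_{i\in S}e^{2a_ix_i}$ form a basis on the cube. The left side uses only sets with $|S|\le2$. Expanding $\dot a\cdot x-g$ in the functions $e^{-2a_ix_i}$ shows that the right side uses only sets with $|S|\ge3$. Both sides therefore vanish, and $\dot a=0$.

For properness, let $c(a)$ stay in a compact subset of the cone, with $a_1\le\dots\le a_5$. For every tuple $b$ in (A.10), the quantity (A.9) is bounded above and bounded away from one. Its first term keeps each $a_i$ away from zero. Its second term is then comparable to $\exp(4\max_ib_i-2\sum_ib_i)$.

Merging indices 4 and 5 gives $a_4+a_5\le a_1+a_2+a_3+O(1)$, so $a_5\le a_1+a_2+O(1)$. If $a_5\to\infty$, all entries of $b=(a_1+a_2,a_3,a_4,a_5)$ tend to infinity, and $2\max_ib_i-\sum_ib_i\le-a_5+O(1)$. Then (A.9) tends to one, a contradiction.

*More variables.* Again take $a\ge0$. Keep any four variables in the support of $a$ and identify all the others. The five-variable case gives $a'=\pm a$ on those four. Overlapping choices give a common sign on the support. Repeating the identification with arbitrary signs on the variables outside the support shows that every signed sum of the remaining $a'_t$ is zero. So they all vanish. ∎

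### A.8 Proof for Lemma 3.6

Consider two segments on a block of at most twelve nodes, with parameters $(J,b,w)$ and $(J',b',w')$, that share a point. An interior point of a segment is the observed law of a model (2.1) with those parameters. An endpoint is the observed law of a model with the same couplings and no experts. By Lemma 3.5 and the uniqueness of Ising parameters:

- **(a)** If $w$ and $w'$ each have at least five nonzero entries, then $J=J'$.
- **(b)** If $w$ has at least five nonzero entries and the point is interior to the first segment, then $(b',w')=(b,\pm w)$.

By (A.8), both statements have approximate forms with polynomial loss. Choose $\eta\gg\eta_1\gg\eta_2\gg\eta_3\gg\eta_4$, each a sufficiently high fixed power of the one before. Suppose the list contains a candidate with row errors at most $\eta_4$, and call it *accurate*.

*First test.* Take any ordered pair of candidates whose couplings differ by more than $\eta_2$ at some $(s,t)$. Let $B$ consist of $s$, $t$, and five nodes of absolute weight at least $\alpha/2$ from each candidate. For each value $z$ of $X_{B^c}$, each candidate specifies a segment on which the conditional law of $X_B$ should lie. By the approximate form of (a), the two segments are at distance at least $\eta_3$ for every $z$.

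The unit vector joining their nearest points gives a function $\psi(x_B,z)$, with $|\psi|\le2$, whose mean is at most $0$ on the first segment and at least $\eta_3$ on the second. Reject the first candidate if the estimate of $\mathbb E\psi$, to accuracy $\eta_3/4$, exceeds $\eta_3/2$.

For every $z$, the true conditional law is within $C\eta_4$ of the accurate candidate's segment. So that candidate is never rejected, and it eliminates every candidate with which it is paired. All survivors therefore have $\|J'_s-J_s\|_1\le4D\eta_2$ for every $s$.

*Second test.* For a block $B$ of five or six nodes, reweight the joint law by

$$\exp\Big(-\sum_{s\in B,\ t\notin B}J_{st}X_sX_t\Big)$$

and normalize. The law of $X_B$ becomes $\rho Q_{h_B+w_B}+(1-\rho)Q_{h_B-w_B}$, with $\min(\rho,1-\rho)\ge\kappa e^{-12\lambda}$. Using a survivor's own couplings, we estimate this law to within $K^C\eta_2$. Keep the survivor if, for every such $B$, the estimate is within $\eta_1$ of its own segment at $h'_B$.

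The accurate candidate passes. For any candidate that passes, apply the approximate form of (b) to the blocks $A\cup\{s\}$, where $A$ is a fixed set of five true experts. On each block, $(h',w')$ is within $\eta$ of $(h,\pm w)$. The signs agree across blocks, because all of them contain $A$ and $\eta<\alpha/2$. Return any candidate that passes. ∎

### A.9 Proof for Theorem 3.1

Work backwards through Lemmas 3.6, 3.4 and 3.3, and take the grid mesh in Algorithm 1 to be the resulting fixed power of $1/K$. A frame involves boundedly many nodes, and boundedly many numbers are guessed. So there are $(pK)^C$ branches. Run them in parallel, and abandon any that exceeds the time or query bounds of the lemmas.

By Theorem 3.2, some branch has a good frame and accurate guesses. In that branch, Lemma 3.3 and thresholding produce an accurate expert row, and Lemma 3.4 produces an accurate candidate. Lemma 3.6 then recovers $(J,h,\pm w)$ entrywise to any fixed power of $1/K$.

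By (A2), thresholding at $\alpha/2$ gives $\mathcal N_0$ and the signs. The selected rows have at most $D$ nonzero couplings, so they are also accurate in $\ell_1$. Part 1 of Lemma 3.4 then estimates $\pi$.

In total there are $K^C$ rounds. Each has $(pK)^C$ queries, bounded by $K^C$ and needed to accuracy $K^{-C}$. Use a fresh batch of instances in each round. By Hoeffding's inequality and a union bound, $K^C\log(p/\delta)$ instances in all answer every query correctly with probability at least $1-\delta$. The time bound follows. ∎

### A.10 Proof for Theorem 4.1

Suppose first that $d_0\ge M_0$. If $s\ne t$ are experts with $J_{st}=0$, then $\widetilde Y_t$ does not depend on $X_s$. Conditioning on $(Y,X_{-s})$ gives $\mathbb E(\widetilde Y_s-Y)(\widetilde Y_t-Y)=0$. Since $|\widetilde Y_s-Y|\le B_0$, the average $\bar Y$ of $M_0$ surrogates satisfies

$$\mathbb E(\bar Y-Y)^2\le(D+1)B_0^2/M_0\le\epsilon/4.$$

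With parameter accuracy $K^{-C}$, the estimated average is uniformly within $1/4$ of $\bar Y$. Its sign can be wrong only if $|\bar Y-Y|\ge1/2$, which has probability at most $\epsilon$.

Now suppose $d_0<M_0$. By (A3), $|\theta_0|\le\|w\|_1+\frac12\log(1/\kappa)$. Since $M_0\le K^C$, we may assume $\sum_{s\in\mathcal N_0}|\hat w_s-w_s|\le\epsilon/4$. So one of the affine functions considered in Algorithm 2 is uniformly within $\epsilon/2$ of $\theta_0+w\cdot x$.

The excess risk of its sign is the expectation of $|\tanh(\theta_0+w\cdot X)|$ over the event that the two signs differ, and is thus at most $\epsilon/2$. Estimating all the risks to within $\epsilon/4$ and taking the smallest gives the result. ∎

### A.11 Proof for Proposition 5.1

For part 1, take $p=4$, $\theta_0=0$ and $h=0$. Choose $J$ to cancel the quadratic part of $\log\cosh(w\cdot x)$. The law of $X$ is then proportional to $\exp(-\Gamma(w)x_1x_2x_3x_4)$. By (A.9), it is the same for $w=(1,1,1,1)$ and $w=(1,1,-1,-1)$. The two Bayes classifiers agree at $(1,1,1,-1)$ and disagree at $(1,-1,1,1)$.

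For part 2, choose a five-set $A$ uniformly at random. Give its nodes weight one and a common coupling $J_0$, and set all other parameters to zero. The correlation of two nodes of $A$ is positive at $J_0=0$ and tends to $-1/5$ as $J_0\to-\infty$. Fix $J_0$ so that it vanishes. Odd moments vanish by symmetry, so the density of $X$ relative to the uniform law is

$$1+\gamma\sum_{S\subset A,\ |S|=4}x^S,\qquad|\gamma|\le1.$$

A query $\psi$ may be answered by its uniform mean unless some such $S$ has Fourier coefficient $|\hat\psi(S)|>\tau/5$. By Parseval's identity, at most $25/\tau^2$ four-sets have such a coefficient, and each lies in $p-4$ five-sets. Comparing with the run in which all answers are uniform means, an algorithm making $q$ queries succeeds with probability at most

$$\frac{1+25q(p-4)/\tau^2}{\binom p5}.$$

Success probability $2/3$ therefore requires $q=\Omega(\tau^2p^4)$. ∎
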